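# The Exact Recovery Threshold of Bilateral Tensor Low-Rank Representation for Overlapping and Undersampled Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilateral tensor low-rank representation (BTLRR) was designed for data with too few samples per subspace. We determine exactly how much random sparse corruption it can remove. The subspaces may intersect, each may have fewer samples than dimensions, and the rank may be proportional to the size of the tensor. Under a delocalization condition, we prove a sharp threshold given by a variational formula with one variable per subspace. Below the threshold, BTLRR is exact with a clean dictionary and squares the error of an approximate one. Above it, BTLRR fails, as does every smooth low-rank penalty with the same fidelity term. The threshold is in general not the Donoho–Tanner value for the number of degrees of freedom. Its supremum over weights in the fidelity term has a closed form, which shows that each group of subspaces needs samples only in proportion to the dimensions that the remaining subspaces do not span. For corruptions of bounded amplitude, a sequence of convex bilateral programs reaches the threshold from the corrupted data.

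**Key words.** bilateral tensor low-rank representation, insufficient samples, exact recovery, phase transition, leverage scores

**MSC codes.** 62H35, 68U10, 90C25, 60B20

## 1. Introduction

Collections of images often lie in a union of subspaces and have grossly corrupted pixels. Robust principal component analysis (RPCA) [6], low-rank representation (LRR) [15], and their tensor versions TRPCA [17] and TLRR [28] remove such corruptions by exploiting linear dependence among samples. A subspace is traditionally called sufficiently sampled when its samples span it.

To handle insufficient samples, Liu and Yan [16] introduced hidden data and derived a two-sided representation. Ding, Zhao, Yang, Zhou, and Ng [9] developed this idea for tensors. Given an observation $\mathcal X$ and a predenoised dictionary $\widetilde{\mathcal X}$, their model is

$$\min_{\mathcal Z,\mathcal L,\mathcal E}\ \|\mathcal Z\|_*+\|\mathcal L\|_*+\lambda\|\mathcal E\|_{1,w}\quad\text{s.t.}\quad \mathcal X=\widetilde{\mathcal X}*\mathcal Z+\mathcal L*\widetilde{\mathcal X}+\mathcal E. \tag{1.1}$$

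Here $\|\cdot\|_{1,w}$ is the $\ell_1$ norm with weight $w_p$ on the samples of the $p$th subspace, and [9] uses $w=\mathbf 1$. The theory in [9] describes the noiseless minimizers and relates a nonconvex version of the model to rank minimization. It leaves its motivating question open: *when can insufficient samples be recovered, and from how much corruption?*

Counting degrees of freedom does not answer this question. An undersampled subspace has no internal dependence, so it must borrow redundancy from the others, and the amount it can borrow depends on the whole arrangement. Our contributions are as follows.

- We prove a sharp threshold $\rho_\star(w)$ for the corruption rate $\rho$ in (1.1), for every choice of weights (Theorem 3.1). The converse also covers TRPCA and its smooth nonconvex variants.
- We compute $\sup_w\rho_\star(w)$ (Theorems 3.2 and 3.3). Let the subspaces $\mathcal S_p$ span $d$ of the $n_1$ ambient dimensions, and let $\mathcal S_p$ have $m_p$ samples. Then $\rho<\sup_w\rho_\star(w)$ exactly when

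$$\Big(1-\frac d{n_1}\Big)\Big(1-\frac{d-\dim\sum_{p\notin A}\mathcal S_p}{\sum_{p\in A}m_p}\Big)>\psi(\rho)\quad\text{for every nonempty set }A\text{ of subspaces}, \tag{1.2}$$

  where $\psi$ is the explicit function (2.2). This can hold when every subspace is undersampled.
- We give an algorithm that reaches $\rho_\star(w)$ without a predenoised dictionary, under a bound on the amplitude of the corruptions (Theorem 4.1).

Section 2 gives notation and reviews related works. Section 3 states the threshold theorems, section 4 presents the algorithm, section 5 gives examples, and section 6 concludes. The proofs are in the appendices.

## 2. Notations and preliminaries

### 2.1. Notations

Tensors have size $n_1\times n_2\times n_3$ and are identified with vectors in $\mathbb R^N$, where $N=n_1n_2n_3$. Put $n=\max(n_1,n_2)$. The Fourier slices $\bar{\mathcal X}^{(k)}$ are the frontal slices after a discrete Fourier transform along the third mode. The product $*$, the transpose, the pseudoinverse, and the tensor singular value decomposition (TSVD) act on each Fourier slice separately. The tensor nuclear norm $\|\mathcal X\|_*=n_3^{-1}\sum_k\|\bar{\mathcal X}^{(k)}\|_*$ is dual to $\|\mathcal X\|=\max_k\|\bar{\mathcal X}^{(k)}\|$. The *multirank* is the list of ranks of the Fourier slices.

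We observe $\mathcal X=\mathcal X_0+\mathcal E_0$. The clean tensor $\mathcal X_0=[\mathcal X_1,\dots,\mathcal X_P]\ne0$ is deterministic, and the cluster $\mathcal X_p$ has $m_p$ lateral slices. Let $\sigma_0$ be the smallest nonzero singular value of the Fourier slices of $\mathcal X_0$. The signs $s_j$ of the entries of $\mathcal E_0$ are independent. They equal $\pm1$ with probability $\rho/2$ each and are $0$ otherwise. The magnitudes are arbitrary unless stated otherwise.

We write $p(j)$ for the cluster containing entry $j$, $\Pi_p$ for the coordinate projector on cluster $p$, $N_p$ for its rank, and $\pi_p=N_p/N$. A vector $u\in\mathbb R^P$ is also regarded as the diagonal matrix with entries $u_{p(j)}$. Weights are normalized by $\min_pw_p=1$, and $\bar w=\max_p w_p$.

We let $N\to\infty$ with $P$ and $\rho\in(0,1)$ fixed and $\min_p\pi_p$ bounded below. "With high probability" means with probability tending to one. Positive constants $c_0,C$ are independent of $N$ and may change between occurrences.

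### 2.2. Preliminaries

**Definition 2.1 (bilateral space).** Let $\mathbb T=\{\mathcal X_0*\mathcal Z+\mathcal L*\mathcal X_0\}$ and $\mathbb K=\mathbb T^\perp$.

The space $\mathbb T$ is tangent at $\mathcal X_0$ to the manifold $\mathbb M$ of tensors with the same multirank. The projector on $\mathbb K$ is
$$\mathsf P\mathcal H=(\mathcal I-\mathcal X_0*\mathcal X_0^\dagger)*\mathcal H*(\mathcal I-\mathcal X_0^\dagger*\mathcal X_0).$$

**Definition 2.2 (leverage).** For $u\in(0,\infty)^P$, let $H(u)$ be the orthogonal projector on $u^{1/2}\mathbb K$, and put
$$\ell_p(u)=\operatorname{tr}(\Pi_pH(u))/N_p,\qquad R_p(u)=u_p/\ell_p(u).$$

Since $\mathcal X_0\neq0$, the space $\mathbb T$ has nonzero elements supported in each cluster. Hence $\ell_p<1$.

**Definition 2.3 (delocalization).** The space $\mathbb K$ is *delocalized* if, for a fixed $\alpha>0$ and all $u$, every entry of $H(u)-\ell(u)$ is at most $N^{-\alpha}$ in absolute value.

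This condition does not restrict how the leverage varies between clusters. Theorem 3.3 verifies it for random samples.

Let $z$ be standard normal and independent of a sign $s$ distributed as above. Put $F(\pm1)=\{\pm1\}$ and $F(0)=[-1,1]$. For $0\le\ell\le1$, define

$$k_\rho(\ell)=\max_{c\in F(s)}\big\{(\mathbb E\,zc)^2-(1-\ell)\,\mathbb E\,c^2\big\}, \tag{2.1}$$

$$\psi(\rho)=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|z|-t)_+^2\big\}. \tag{2.2}$$

The maximum is over random variables $c$. Writing $y^2=\max_b(2by-b^2)$ and optimizing pointwise shows that, on $\{s=0\}$, one may take $c$ to be $z/\tau$ clipped to $[-1,1]$, with $\tau\in[0,\infty]$. So (2.1) is a one-dimensional problem.

At a maximizing $\tau$, the objective is strictly decreasing in $\rho$. By compactness,

$$\min_{\ell}\,[k_\rho(\ell)-k_{\rho'}(\ell)]>0\qquad(\rho<\rho'<1). \tag{2.3}$$

The function $\psi$ is the Donoho–Tanner curve [1, 10], which increases from $0$ to $1$. Since $\psi(\rho)=\min_{t,c}\mathbb E(z-tc)^2=1-\max_c(\mathbb Ezc)^2/\mathbb Ec^2$, there is $a_\rho>0$ such that

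$$k_\rho(\ell)\ge a_\rho(\ell-\psi(\rho))\ \text{ for all }\ell,\qquad k_\rho(\ell)\le\rho\,(\ell-\psi(\rho))\ \text{ for }\ell\le\psi(\rho). \tag{2.4}$$

**Definition 2.4 (threshold).** Let $\rho_\star(w)$ be the supremum of the $\rho\in(0,1)$ for which

$$\sum_{p=1}^P\pi_p\,w_p^2\,R_p(u)\,k_\rho(\ell_p(u))\ge0\qquad\text{for all }u\in(0,\infty)^P. \tag{2.5}$$

Put $\rho_\star(w)=0$ if there is no such $\rho$ or if some $\ell_p$ vanishes.

### 2.3. Related works

#### 2.3.1. Low-rank recovery

The guarantees for RPCA [6] and TRPCA [17] are sufficient conditions with logarithmic factors and unspecified constants. Those for LRR and TLRR with a dictionary [14, 28] assume that it contains the true column space. The reductions in [27, 9] identify nonconvex bilateral models with rank minimization. Quadratic convergence of Gauss–Newton steps near a sharp minimum is classical [5] and has been used in low-rank recovery [7]. The difficulty here is to decide exactly when the minimum is sharp.

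#### 2.3.2. Phase transitions

The curve $\psi$ governs $\ell_1$ recovery for uniformly random subspaces [1, 10]. Bayati, Lelarge, and Montanari [3] extended it to matrices with independent entries by building a dual certificate through message passing, and we follow that strategy. Universality of message passing for structured matrices is studied in [11, 13].

The closest result on exact recovery that we know is [29], which obtains the Gaussian transition under a criterion on the projector. For unit-norm tight frames, it requires the fourth powers of the off-diagonal entries in each row to sum to $O(1/N)$. For square matrices of proportional rank, the corresponding sums for $\mathbb K$ have order at least $N^{-1/2}$. Moreover, our leverage is not uniform, and this changes the threshold itself.

Our variational problem is suggested by the adaptive TAP heuristic [21]. The iteration is a stationary form [4] of orthogonal message passing [18], which we analyze with Stein kernels and Poincaré inequalities [8, 20]. The optimal weights come from the scaling of Barthe [2] and Forster [12].

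## 3. The recovery threshold of BTLRR

### 3.1. BTLRR with given weights

**Theorem 3.1.** *Let $\mathbb K$ be delocalized and fix $\eta>0$. There is $C$ such that the following hold with $\Lambda=\bar w(\log N)^C$ and $\kappa=\Lambda^2\sqrt N$.*

(i) *Suppose $\rho\le\rho_\star(w)-\eta$. With high probability, for every $\lambda\ge\kappa/\sigma_0$ and every $\widetilde{\mathcal X}\in\mathbb M$ with $\|\widetilde{\mathcal X}-\mathcal X_0\|\le\sigma_0/\kappa$, every minimizer of* (1.1) *satisfies*

$$\|\mathcal X-\mathcal E-\mathcal X_0\|_F\le\frac{\kappa}{\sigma_0}\,\|\widetilde{\mathcal X}-\mathcal X_0\|\,\|\widetilde{\mathcal X}-\mathcal X_0\|_F. \tag{3.1}$$

*In particular, recovery is exact when $\widetilde{\mathcal X}=\mathcal X_0$.*

(ii) *Suppose $\rho\ge\rho_\star(w)+\eta$. With high probability, for every $\lambda>0$, no minimizer of* (1.1) *with $\widetilde{\mathcal X}=\mathcal X_0$ has $\mathcal E=\mathcal E_0$. Moreover, let $\mathcal G$ be any deterministic penalty whose restriction to $\mathbb M$ is differentiable at $\mathcal X_0$. With high probability, there is no $\lambda>0$ for which $\mathcal X_0$ is a local minimizer of $\mathcal G(\mathcal Y)+\lambda\|\mathcal X-\mathcal Y\|_{1,w}$.*

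The proof is given in Appendix A. Part (ii) covers the tensor nuclear norm, Schatten quasi-norms, logarithmic penalties, and the rank itself. In part (i), alternating (1.1) with TSVD truncation converges locally at a quadratic rate. A unilateral model with the same dictionary never leaves the column space of that dictionary.

### 3.2. BTLRR with optimal weights

For a set $A$ of clusters, put $\Pi_A=\sum_{p\in A}\Pi_p$ and $N_A=\sum_{p\in A}N_p$. Define

$$\delta=\min_{A\ne\emptyset}\ \dim(\Pi_A\mathbb K)/N_A .$$

**Theorem 3.2.** *For every $\mathcal X_0$, we have $\sup_w\rho_\star(w)=\psi^{-1}(\delta)$. If $\psi(\rho)<\delta$, there is $u$ with $\min_p\ell_p(u)\ge\psi(\rho)$, and the weights $w_p\propto\ell_p(u)/\sqrt{u_p}$ satisfy* (2.5). *If $\delta>0$, then also*

$$\psi(\rho_\star(\mathbf 1))\ge\min_p\ell_p(\mathbf 1)^2\big/\max_p\ell_p(\mathbf 1). \tag{3.2}$$

The proof is given in Appendix B. We next specialize to random samples from a union of subspaces.

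**Theorem 3.3.** *Let $\mathcal X_p=\mathcal D_p*\mathcal T_p$, where the $\mathcal T_p$ have independent standard normal entries and are independent of the bases $\mathcal D_p$.*

(i) *Suppose that, for each $A$, all Fourier slices of $[\mathcal D_p]_{p\in A}$ have the same rank $d(A)$. Put $d=d(\{1,\dots,P\})$, $i(A)=d-d(A^c)$, and $m(A)=\sum_{p\in A}m_p$. Then almost surely*

$$\delta=\Big(1-\frac d{n_1}\Big)\Big(1-\max_{A\neq\emptyset}\frac{i(A)}{m(A)}\Big)_+ . \tag{3.3}$$

(ii) *The space $\mathbb K$ is delocalized with high probability in each of the following cases, where $a>0$ is fixed.*

- (a) *$n_3=1$, $\min_pm_p\ge N^a$, and $\mathcal X_0*\mathcal X_0^\dagger$ is entrywise within $N^{-a}$ of a multiple of the identity.*
- (b) *$n_3\ge N^a$, and the Fourier slices of $[\mathcal D_1,\dots,\mathcal D_P]$ at frequencies $0<k<n_3/2$ are i.i.d., with any law invariant under signed permutations of rows.*

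The proof is given in Appendix C. The last condition in (a) holds if the column space has leverage scores at most $N^{-a}$. Neither case restricts the angles or intersections between the subspaces. In (b), the numbers of samples may stay bounded.

### 3.3. Interpretation of the threshold

The number $i(A)$ counts the dimensions that only the subspaces in $A$ provide, their *innovation* in the terminology of [24]. By (3.3), samples must outnumber the innovation, which can be far smaller than the dimension. The other clusters thus play the role intended for hidden data in [16, 9].

If $\ell_p(\mathbf 1)$ is the same for all $p$, Theorem 3.2 gives the Donoho–Tanner value $\rho_\star(\mathbf 1)=\psi^{-1}(\dim\mathbb K/N)$. In general, no formula involving only dimensions can give $\rho_\star(\mathbf 1)$, as section 5.3 shows.

## 4. Proposed algorithm

Theorem 3.1(i) needs an accurate dictionary. To produce one, we add a residual $\mathcal N$ to the bilateral representation. Suppose that the multirank and a bound $\mu$ on the corruption amplitudes are known. Put $\omega=\Lambda\sqrt{nn_3}$ and consider

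$$\begin{aligned}\min_{\mathcal Z,\mathcal L,\mathcal N,\mathcal E}\ &\|\mathcal N\|_*+\frac1{2\omega}\|\mathcal E\|_{1,w}\\ \text{s.t. }\ &\mathcal X=\widetilde{\mathcal X}*\mathcal Z+\mathcal L*\widetilde{\mathcal X}+\mathcal N+\mathcal E,\quad\|\mathcal E\|_\infty\le\mu,\quad\|\mathcal E\|\le\mu\omega.\end{aligned} \tag{4.1}$$

**Algorithm 4.1.** Set $\mathcal Y_0=\mathcal X$. For $t=0,1,\dots$:

1. Truncate the TSVD of $\mathcal Y_t$ to the multirank of $\mathcal X_0$, and call the result $\widetilde{\mathcal X}$.
2. Solve (4.1) and set $\mathcal Y_{t+1}=\mathcal X-\mathcal E$.

Each iteration consists of one TSVD and one semidefinite program of polynomial size.

**Theorem 4.1.** *Let $\mathbb K$ be delocalized and $\rho\le\rho_\star(w)-\eta$. Suppose that the entries of $\mathcal E_0$ are $s_j\mu_j$, with deterministic $0<\mu_j\le\mu\le\sigma_0/(\Lambda^4\sqrt{nn_3})$. Then with high probability*
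$$\|\mathcal Y_t-\mathcal X_0\|_F\le2^{-t}\|\mathcal E_0\|_F\qquad\text{for all }t.$$

The proof is given in Appendix D. For bounded weights and a well-conditioned tensor with slice ranks proportional to $n$, the permitted amplitude is the root mean square entry of $\mathcal X_0$ divided by a power of $\log N$.

## 5. Examples

### 5.1. Independent subspaces

Let the subspaces be independent, with dimensions $r_p\le m_p$. Then $\mathbb K$ splits over the clusters, and $\ell_p=(1-d/n_1)(1-r_p/m_p)$ does not depend on $u$. Hence $\rho_\star(w)=\psi^{-1}(\min_p\ell_p)$ for all $w$. If some $m_p\le r_p$, the threshold is zero. So bilateral representation cannot repair an undersampled independent subspace.

### 5.2. Every subspace undersampled

Take the sizes in [9, Figure 1]: $n_1=100$, with ten subspaces of dimension $15$ and ten samples each. With independent Gaussian bases, $d=100$ and the threshold for exact recovery is zero.

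Now let $\mathcal D_p=\mathcal B*\mathcal C_p$, with independent Gaussian $\mathcal B\in\mathbb R^{100\times50\times n_3}$ and $\mathcal C_p\in\mathbb R^{50\times15\times n_3}$. Formula (3.3) gives $\delta=1/4$. As $n_3\to\infty$, symmetry and the law of large numbers give $\ell_p(\mathbf 1)\to1/4$. By Theorem 3.2,
$$\rho_\star(\mathbf 1)\to\psi^{-1}(1/4)\approx0.067,$$
although no subspace is spanned by its own samples.

### 5.3. Weights can be necessary

Suppose that $\delta>0$ and that the samples of cluster $p$ are linearly independent in every Fourier slice. Then $\mathbb K$ has no nonzero element supported in that cluster. So $\ell_p(u)\to0$ as $u_p\to0$ with the other coordinates fixed. By (2.4), the $p$th term of (2.5) is negative for some $u$, and it dominates when $w_p$ is large.

Multiplying $\mathcal X_p$ by $t$ has the same effect on the threshold as multiplying $w_p$ by $t$. Thus $\rho_\star(\mathbf 1)\to0$ as $t\to\infty$, while all dimensions remain unchanged.

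## 6. Conclusion

We have determined the corruption threshold of BTLRR, and with it the number of samples needed to recover overlapping subspaces. The results assume symmetric random signs, delocalization, and a fixed number of clusters. For arbitrary amplitudes the guarantee is local in the dictionary, and the optimal weights depend on the clean tensor. The theorems concern recovery. Assigning labels to the recovered samples is a separate, noiseless problem.

## Appendix A. Proof of Theorem 3.1

The main step holds for any subspace of $\mathbb R^N$ and any partition of the coordinates into $P$ sets of proportional size.

**Proposition A.1.** *Let $\mathbb K$ be delocalized with $0<\ell_p<1$, let $\mathbb T=\mathbb K^\perp$, and put $\rho_\star=\rho_\star(\mathbf 1)$.*

(i) *If $\rho\le\rho_\star-\eta$, then with high probability there are $W\in\mathbb K$ and $\Gamma\subset\{j:s_j=0\}$ such that*
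$$W_j\in F(s_j)\ \text{for all }j,\qquad\|W_\Gamma\|_\infty\le1-c_0,\qquad\|h\|_2\le(\log N)^C\|h_\Gamma\|_2\ \text{ for all }h\in\mathbb T.$$
*For a finite set $\mathcal A$ of unit vectors fixed in advance, we may also require $\max_{a\in\mathcal A}|\langle W,a\rangle|\le(\log N)^C\sqrt{\log(N|\mathcal A|)}$.*

(ii) *If $\rho\ge\rho_\star+\eta$ and $a$ is a fixed unit vector, then with high probability there is $h\in\mathbb T$ such that*
$$\Omega(h):=\sum_j\big(s_jh_j+1_{s_j=0}|h_j|\big)\le-c_0N,\qquad|\langle a,h\rangle|\le N^{1/4}.$$

We first record some identities. Let $Q$ be an orthonormal basis of $\mathbb K$, and put
$$G=Q(Q^\top uQ)^{-1}Q^\top=u^{-1/2}H(u)u^{-1/2},\qquad M=G-R^{-1},$$
$$S_{pq}=\|\Pi_pM\Pi_q\|_F^2/N_p,\qquad\beta=R-u.$$
The diagonal of $G$ has average $1/R_p$ on cluster $p$. From $GuG=G$ and $\partial G/\partial u_p=-G\Pi_pG$, we obtain

$$(Su)_p=\frac{\beta_p}{R_p^2},\qquad\pi_q\frac{\partial R_q}{\partial u_p}=\frac{R_q^2}{N}\|\Pi_pG\Pi_q\|_F^2=\pi_p\big(S_{pq}R_q^2+1_{p=q}\big). \tag{A.1}$$

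Each $R_q$ is nondecreasing and homogeneous of degree one in $u$.

### A.1. A scalar fixed point

Fix a small $\nu>0$. Realize a sign as $s=\operatorname{sign}(g)1\{|g|>\nu,\ |g'|>\tau\}$, where $g,g'$ are independent standard normals and $\tau$ is chosen to give the rate $\rho$. Choose smooth functions as follows:

- $\varphi$ is odd, $|\varphi|\le1$, and $\varphi(g)=\operatorname{sign}g$ for $|g|\ge\nu$.
- $\chi$ is even with values in $[0,1]$. It is $0$ for $|g'|\le\tau-\nu$ and $1$ for $|g'|\ge\tau$.
- $\zeta$ is even with values in $[0,1-\nu]$. It is $1-\nu$ for $|g'|\le\tau-2\nu$ and $0$ for $|g'|\ge\tau-\nu$.

Put $\bar s=\varphi(g)\chi(g')$ and $I_\nu=[\bar s-\zeta,\bar s+\zeta]$. Then $\bar s\zeta=0$ and $I_\nu\subset F(s)$. The Hausdorff distance between $I_\nu$ and $F(s)$ tends to zero in $L^2$ as $\nu\to0$.

For $0\le\varepsilon<1$, let
$$\Psi(h)=\tfrac12\varepsilon h^2+\bar sh+\zeta\log\cosh h .$$
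Then $0\le\Psi''<2$. Since $|h|-\log2\le\log\cosh h\le|h|$, the convex conjugate satisfies

$$\operatorname{dist}(c,I_\nu)^2/\varepsilon\le2\Psi^*(c)\le\operatorname{dist}(c,I_\nu)^2/\varepsilon+2, \tag{A.2}$$

with $0/0=0$. In cluster $p$, define functions $h,c,f$ of $(x,g,g')$ by

$$c=\Psi'(h),\qquad h+\beta_pc=R_px,\qquad f=u_pc-h=R_p(c-x). \tag{A.3}$$

They are odd in $(x,g)$ and even in $g'$. Also,

$$\partial_xc=\frac{R_p\Psi''(h)}{1+\beta_p\Psi''(h)}\in\Big[0,\frac{R_p}{\beta_p+1/2}\Big). \tag{A.4}$$

Write $\mathbb E_p$ for expectation in cluster $p$ with $x=\sigma_pz$ independent of $(g,g')$.

**Lemma A.2.** *Take $\varepsilon=0$ in case* (i) *and a sufficiently small constant $\varepsilon>0$ in case* (ii). *For all small $\nu$, there are $u\in[1/2,C]^P$ and $\sigma\in(0,C]^P$ such that*

$$\mathbb E_p\partial_xf=0,\qquad\sigma_p^2=\sum_qS_{pq}\,\mathbb E_qf^2. \tag{A.5}$$

*In case* (i), *$R_p\le C$. In case* (ii), *$\mathbb E_ph^2\le C$ and $\sum_p\pi_p\mathbb E_p\Psi(h)\le-4$. The constant $C$ is independent of $\nu$.*

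*Proof.* On $[1/2,1/\varepsilon)^P$, define
$$\Phi(u)=\sum_p\pi_p\min_c\{2\mathbb E\Psi^*(c)+q_p(c;u)\},\qquad q_p(c;u)=R_p\big[\mathbb Ec^2-(\mathbb Ezc)^2\big]-u_p\mathbb Ec^2,$$
where $c$ ranges over square-integrable functions of $(z,g,g')$. Note that $q_p=R_p[(1-\ell_p)\mathbb Ec^2-(\mathbb Ezc)^2]$.

*The inner problem.* The $p$th minimum equals
$$\min_{\sigma\ge0}\Big\{\mathbb E\min_{c\in\mathbb R}\big[2\Psi^*(c)+\beta_pc^2-2R_p\sigma zc\big]+R_p\sigma^2\Big\}.$$
The pointwise minimizer is given by (A.3) with $x=\sigma z$. The derivative in $\sigma$ is $2R_p\sigma(1-\mathbb E\partial_xc)$.

Where $\zeta=0$, the function $\partial_xc$ is constant. Where $\zeta>0$, we have $\bar s=0$, so it is even and strictly decreasing in $|x|$. Thus $\mathbb E\partial_xc$ strictly decreases in $\sigma$, to the limit $R_p\varepsilon/(1+\beta_p\varepsilon)<1$.

There is therefore a unique minimizer $\sigma_p$, and either $\sigma_p=0$ or $\mathbb E_p\partial_xc=1$. In both cases $\mathbb E_pzc=\sigma_p$, so $\mathbb E_pf^2=R_p^2(\mathbb E_pc^2-\sigma_p^2)$. The envelope theorem and (A.1) give

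$$\frac{\partial\Phi}{\partial u_p}=\pi_p\Big(\sum_qS_{pq}\mathbb E_qf^2-\sigma_p^2\Big). \tag{A.6}$$

The sum is positive, because $(Su)_p>0$ and $f$ depends nontrivially on $g$. If $u_p=1/2$, then (A.4) gives $\sigma_p=0$, so (A.6) is positive. Consequently every maximizer of $\Phi$ is interior, has $\sigma_p>0$, and satisfies (A.5).

*Case* (i). By (2.3) and (2.5), $\sum\pi_pR_pk_\rho(\ell_p)\ge2c_0\sum\pi_pR_p$ for all $u$. Test the inner problem with the projection on $I_\nu$ of the optimizer in (2.1). For small $\nu$, this gives
$$\Phi(u)\le2-c_0\sum_p\pi_pR_p(u).$$
Also $\Phi(\tfrac12\mathbf 1)\ge-\tfrac12$ and $R\ge u$. So a maximizer exists and has $u_p\le R_p\le C$. Finally, $\sigma_p=\mathbb E_pzc\le1$.

*Case* (ii). Testing with $c=0$ bounds each inner minimum by $2+1/\varepsilon$. Testing with $c=tz$ bounds it by $(1/\varepsilon-u_p)t^2+(C-c_0t)/\varepsilon$ for every $t>0$. Hence $\Phi\to-\infty$ as any $u_p\uparrow1/\varepsilon$, and a maximizer exists.

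By (2.3) and homogeneity, there is $u^\circ$ with
$$\sum_p\pi_pR_p(u^\circ)k_\rho(\ell_p(u^\circ))=-10,\qquad R_p(u^\circ)\le C.$$
At $u=u^\circ+\frac12\mathbf 1$, monotonicity of $R$ gives $q_p(c;u)\ge q_p(c;u^\circ)-\frac12\mathbb Ec^2$. Projecting $c$ on $I_\nu$ changes the right side by at most $C(y+y^2)$, where $y^2=\mathbb E\operatorname{dist}(c,I_\nu)^2$. The penalty in (A.2) is at least $y^2/\varepsilon$. Therefore
$$\max\Phi\ge10-\tfrac12-C\varepsilon-o_\nu(1)\ge8 .$$

At the maximizer, homogeneity gives $0=\sum u_p\partial_p\Phi=\sum\pi_pq_p$. Thus $\Phi=2\sum\pi_p\mathbb E_p\Psi^*(c)\le2+1/\varepsilon$. By (A.2) this bounds $\mathbb E_pc^2$ and $\sigma_p$. It also bounds $\mathbb E_ph^2$, since $|h|\le(|c|+1)/\varepsilon$. Finally, $\mathbb E_pch=-q_p$ and $\Psi(h)=ch-\Psi^*(c)$, so $\sum\pi_p\mathbb E_p\Psi(h)=-\Phi/2\le-4$. ∎

Fix this $u$. From now on, constants may depend on $\nu$. In both cases $\ell_p/u_p+(1-\ell_p)\Psi''$ is bounded below. Implicit differentiation of (A.3) then shows that $h,c,f$ have bounded derivatives of orders one to three.

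Call $A=R(b-1)$ *stable* if $\mathbb E_pb=1$ and $0\le b\le R_p/(\beta_p+1/4)$ in each cluster. By (A.4) and (A.5), $\partial_xf$ is stable. Since $\mathbb E(b-1)^2\le\max b-1$, identity (A.1) shows that $D=\operatorname{diag}(\mathbb E_pA^2)$ satisfies

$$DSu\le u-\tfrac14\mathbf 1\le\theta^2u \tag{A.7}$$

for a constant $\theta<1$. So any product of $k$ such matrices $DS$ is $O(\theta^{2k})$.

### A.2. Entrywise analysis of the iteration

Let $g^0,g,g'$ now be independent standard normal vectors in $\mathbb R^N$, and define
$$x^0=\sigma g^0,\qquad x^{t+1}=Mf(x^t,g,g'),\qquad r^t=x^{t+1}-x^t.$$
Since $G$ maps into $\mathbb K$ and $uG-I$ maps into $\mathbb T$, (A.3) gives

$$c(x^t)+r^t=Gf(x^t)\in\mathbb K,\qquad h(x^t)+ur^t=(uG-I)f(x^t)\in\mathbb T. \tag{A.8}$$

We must control every coordinate for $O(\log\log N)$ steps. We use the following terms.

- A *replica* is a linear combination, with unit coefficient vector, of independent copies of $(g^0,g,g')$.
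- A *field* of level $t$ is $x^t$ evaluated at a replica. The vectors $g,g'$ of a replica are also fields of level $0$. Fields are odd, $C^{t+1}$-Lipschitz functions of the underlying Gaussian vector $\gamma$.
- The *ideal law* $\mathbb E_p$ assigns a centered jointly Gaussian scalar to each field. Level $0$ has its true law, and the higher levels are independent of it, with
$$\mathbb E_p\,x^{t+1}\tilde x^{t'+1}=\sum_qS_{pq}\,\mathbb E_qf(x^t,g,g')f(\tilde x^{t'},\tilde g,\tilde g').$$
By (A.5), each $x^t$ has variance $\sigma_p^2$, so this extends our earlier notation.
- A *letter* is a diagonal matrix with entries $d_{p(j)}(\xi_j)$. Here $\xi$ is a list of at most eight fields, and each $d_p$ is even with bounded $C^2$ norm. It is *centered* if $\mathbb E_pd_p=0$ for all $p$.
- A *chain* of length $k\ge1$ is a product $X=MA_1\cdots MA_k$. Its letters depend on at most four fields each, and $A_1,\dots,A_{k-1}$ are centered. A chain of length $0$ is a bounded vector in $\mathbb R^P$.

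Because $\partial_xf$ is centered, the Jacobian of a field of level $t$ with respect to $g^0$, $g$, or $g'$ is a sum of at most $t+1$ chains with letters of level below $t$.

For two chains of the same length $k\ge1$, put
$$\langle X,\tilde X\rangle=SD_1\cdots SD_k\mathbf 1\in\mathbb R^P,\qquad D_i=\operatorname{diag}(\mathbb E_pA_i\tilde A_i).$$
For length $0$, use the entrywise product. For different lengths, put $\langle X,\tilde X\rangle=0$. Extend this pairing bilinearly to sums of chains.

Write $|\!|\!|\cdot|\!|\!|$ for the $L^{\log N}$ norm. A maximum over polynomially many variables costs a constant factor in this norm. We use Pisier's Gaussian inequality [22] for vector-valued $Y$:

$$|\!|\!|\,\|Y-\mathbb EY\|_2\,|\!|\!|\le C\sqrt{\log N}\ |\!|\!|\,\|\nabla Y\|_F\,|\!|\!|. \tag{A.9}$$

**Lemma A.3.** *Let all levels and lengths be at most $K=O(\log\log N)$.*

(a) *If $\xi$ is a list of at most eight fields and $|\nabla^2d(y)|\le C(1+|y|)$, then $|\mathbb Ed(\xi_j)-\mathbb E_{p(j)}d|\le N^{-c_0}$ for all $j$.*

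(b) *For any two chains, $|\!|\!|\max_{i,j}|(X\tilde X^\top-\langle X,\tilde X\rangle)_{ij}|\,|\!|\!|\le N^{-c_0}$.*

*Proof.* Below, $L$ denotes a power of $\log N$ whose exponent does not depend on the induction indices. Note that $C^K\le L$.

Call a deterministic matrix a *mixer* if its norm is at most $1$ and its entries are at most $e_{-1}:=N^{-\alpha/3}$ in absolute value. By delocalization, $M$ is a bounded multiple of a mixer. Apply a difference quotient with step $N^{-\alpha/2}$ to $G\Pi_qG=-\partial G/\partial u_q$. It shows that $G\Pi_qG$, and hence $M\Pi_qM$, is entrywise within $CN^{-\alpha/2}$ of a diagonal matrix that is constant on clusters. Averaging the diagonal shows that $M\Pi_qM-\operatorname{diag}(S_{p(j)q})$ is also a bounded multiple of a mixer.

A *word* is a product $M_0B_1M_1\cdots B_kM_k$, with $k\le2K$, of mixers and centered letters of $C^2$ norm at most $1$. Let $e_t$ be the supremum of $|\!|\!|\max_{i,j}|X_{ij}|\,|\!|\!|$ over words $X$ of level at most $t$, on all replica spaces.

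Let $\gamma'$ be an independent copy of $\gamma$, and define
$$[Y,Y']=\int_0^1\mathbb E_{\gamma'}\big\langle\nabla Y(\gamma),(\nabla Y')(v\gamma+\sqrt{1-v^2}\,\gamma')\big\rangle\,dv .$$
The Gaussian covariance identity states that $\operatorname{Cov}(Y,Y')=\mathbb E[Y,Y']$; see [8, 20]. Let $e'_t$ be the supremum of $|\!|\!|\max_j|[\xi_j,\xi'_j]-\mathbb E_{p(j)}\xi\xi'|\,|\!|\!|$ over fields of level at most $t$. Then $e'_0=0$.

*Step 1: products of chains.* Suppose both chains have positive length and level at most $t$. Split the central product of letters in $X\tilde X^\top$ into its ideal mean $d\in\mathbb R^P$ and a centered letter. The centered part produces a multiple of a word. Next split $MdM$ into the diagonal matrix $Sd$ and a multiple of a mixer. The latter again produces a multiple of a word. In the remaining term, both chains are one step shorter.

Repeat this reduction. If one chain runs out first, what remains is a multiple of a word times a bounded diagonal matrix. Hence the quantity in (b) is at most $Le_t$.

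A contiguous segment of the product $X\tilde X^\top$ has the same form, up to diagonal factors at its ends. So its off-diagonal entries obey the same bound.

*Step 2: Stein's identity.* Let $\Sigma$ be the ideal covariance of $\xi_l$, and let $\mathbf z\sim\mathcal N(0,\Sigma)$. The function
$$\phi(y)=\int_0^1\big(\mathbb Ed(vy+\sqrt{1-v^2}\,\mathbf z)-\mathbb Ed(\mathbf z)\big)\frac{dv}v$$
satisfies $y\cdot\nabla\phi-\operatorname{tr}(\Sigma\nabla^2\phi)=d-\mathbb Ed(\mathbf z)$. Its first two derivatives inherit the growth bounds of those of $d$. For smooth $Y$, the covariance identity gives

$$\mathbb E\,Y\big(d(\xi_l)-\mathbb Ed(\mathbf z)\big)=\sum_{a,b}\mathbb E\,Y\,\partial_{ab}\phi(\xi_l)\big([\xi_l^b,\xi_l^a]-\Sigma_{ab}\big)+\sum_a\mathbb E\,\partial_a\phi(\xi_l)\,[Y,\xi_l^a]. \tag{A.10}$$

Taking $Y=1$ bounds the quantity in (a) by $Le'_t$.

*Step 3: $e'_{t+1}\le L(e_t+e'_t)$.* For one field of positive level and one of level $0$, this follows from Step 1, because the chains have different lengths.

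For two fields of positive level, write each of their three Jacobian blocks as $MY$ and $M\tilde Y$. Here $Y=AJ+B$, where $J$ is the Jacobian block of the preceding field, $A=\partial_xf$, and $B$ is the direct partial derivative of $f$. The block $\tilde Y$ has the same form, evaluated at the interpolated replica. Put
$$E=A\tilde A\langle J,\tilde J\rangle+A\tilde B\langle J,I\rangle+B\tilde A\langle I,\tilde J\rangle+B\tilde B.$$
By Step 1, the diagonal of $Y\tilde Y^\top$ is within $Le_t$ of $E$. By the definition of the pairing and Step 1, the $j$th diagonal entry of $MY\tilde Y^\top M$ is within $Le_t$ of $\sum_qS_{p(j)q}\mathbb E_qE$.

By Step 2, $\mathbb E_qE$ is within $L(e_t+e'_t)$ of $\mathbb E(Y\tilde Y^\top)_{l_ql_q}$, for any index $l_q$ in cluster $q$. Sum over the three blocks, multiply by the inner product of the replica coefficient vectors, and integrate over $v$. The covariance identity shows that the bracket of the two fields is within $L(e_t+e'_t)$ of
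$$\sum_qS_{p(j)q}\,\mathbb Ef_{l_q}\tilde f_{l_q}.$$
Step 2 with $d=f\tilde f$ replaces this sum by the ideal covariance.

*Step 4: $e_t\le L^{O(K^2)}(e_{t-1}+e'_t)$.* Let $a_k$ be the supremum defining $e_t$, restricted to words with at most $k$ letters. Then $a_0\le e_{-1}$. Let $V$ be the $(i,j)$ entry of $M_0B_1\cdots B_kM_k$.

The derivative of $V$ with respect to the diagonal of one letter is the entrywise product of a row of a shorter word and a vector of norm at most $1$. Each diagonal is $L$-Lipschitz in $\gamma$. Thus (A.9) gives $|\!|\!|V-\mathbb EV|\!|\!|\le La_{k-1}$.

For the mean, write $V=\sum_l(M_0)_{il}(B_1)_{ll}y_l$, where $y$ is column $j$ of $M_1B_2\cdots M_k$. Apply (A.10) with $Y=y_l$ and use Cauchy–Schwarz in $l$:
$$|\mathbb EV|\le Ce'_t+C\sum_a\mathbb E\big\|([y_l,\xi_l^a])_l\big\|_2 .$$
By the product rule, the integrand defining $([y_l,\xi_l^a])_l$ is a sum of at most $L$ vectors of the form

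$$\Theta(Y,Z,j)_l=\sum_mX_{lm}Y_{lm}O_mZ_{mj}. \tag{A.11}$$

Here $X$ and $Z$ are the words on the two sides of the differentiated letter. The vector $O$ is a first partial derivative of that letter, so it is bounded, $L$-Lipschitz, and odd. The matrix $Y$ is a chain times a transposed chain, of level below $t$.

All factors other than $O$ are even in $(\gamma,\gamma')$. Hence $\Theta$ is odd and has mean zero. We bound it by (A.9), allowing $Y$ to be any final segment and $Z$ any initial subword of the original products. The derivative of $\Theta_l$ with respect to entry $b$ of a diagonal factor takes one of four forms.

1. For a letter in $X=X'BX''$, it is $X'_{lb}\,(X''\operatorname{diag}(O_mZ_{mj})Y^\top)_{bl}$. The second matrix has Frobenius norm at most $L$, so the contribution is at most $La_{k-1}$.
2. For $O$, it is $X_{lb}Y_{lb}Z_{bj}$. The contribution is again at most $La_{k-1}$.
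3. For a letter in $Y=Y'BY''$, it is $Y'_{lb}\,(Y''\operatorname{diag}(O_mZ_{mj})X^\top)_{bl}$. By Step 1, the entries with $b\ne l$ contribute at most $Le_{t-1}$. Those with $b=l$ have Frobenius norm at most $L\|\Theta(Y'',Z,j)\|_2$.
4. For a letter in $Z=Z'BZ''$, it is $\Theta(Y,Z',b)_l\,Z''_{bj}$. The Frobenius norm is at most $\max_b\|\Theta(Y,Z',b)\|_2$.

The new vectors in cases 3 and 4 have fewer letters in $Y$ and $Z$. Induction on this number, which is at most $4K$, gives
$$|\!|\!|\,\|\Theta\|_2\,|\!|\!|\le L^{O(K)}(a_{k-1}+e_{t-1}).$$
Therefore $a_k\le L^{O(K)}(a_{k-1}+e_{t-1}+e'_t)$, which proves Step 4.

Steps 3 and 4 give
$$e_K+e'_K\le L^{O(K^3)}e_{-1}=\exp\big(O((\log\log N)^4)\big)N^{-\alpha/3}.$$
Steps 1 and 2 complete the proof. ∎

For centered jointly Gaussian $x,x'$ of equal variance, the Hermite expansion gives $\mathbb E(f(x)-f(x'))^2\le\mathbb E(\partial_xf)^2\,\mathbb E(x-x')^2$. Together with the ideal recursion and (A.7), this yields

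$$\mathbb E_p(x^{t+1}-x^t)^2\le C\theta^{2t}. \tag{A.12}$$

### A.3. Proof of Proposition A.1(i)

Put $\Gamma=\{j:|g'_j|\le\tau-2\nu\}$ and $\Gamma_1=\{j:|g'_j|\le\tau-3\nu\}$. Let $b$ and $b_1$ be $\zeta(g')$ and $\zeta(|g'|+2\nu)$, each divided by its mean. Then $b$ is bounded below on $\Gamma$, and $b_1$ is supported in $\Gamma_1$.

The function $\partial_xc$ has mean one and vanishes where $\zeta=0$. So (A.4) gives $\mathbb P(|g'|\le\tau)\ge(\beta_p+1/2)/R_p$. Both $b$ and $b_1$ are at most $1/\mathbb P(|g'|\le\tau-4\nu)$. Since $R_p$ is bounded independently of $\nu$, the letters $A=R(b-1)$ and $A'=R(b_1-1)$ are stable for small $\nu$.

By Lemma A.3(b) and (A.7), for $k=O(\log\log N)$, all rows of $(MA)^k$ and $(A'M)^k$ have norm at most $C\theta^k$ with high probability.

*Injectivity on $\Gamma$.* For $h\in\mathbb T$ we have $Gh=0$, so $(I-A'M)h=b_1h$. Thus
$$h=(A'M)^kh+\sum_{i<k}(A'M)^ib_1h.$$
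A suitable $k=O(\log\log N)$ gives
$$\|h\|_\infty\le\|h\|_2/\log N+L_1\|h_{\Gamma_1}\|_2,\qquad L_1=(\log N)^C.$$
Let $\mathbb T_1$ be spanned by the eigenvectors of the form $\|h_{\Gamma_1}\|_2^2$ on $\mathbb T$ with eigenvalue at most $(L_1\log N)^{-2}$. The projector on $\mathbb T_1$ then has diagonal entries at most $4/\log^2N$.

Condition on $\Gamma_1$ and on the values of $g'$ there. Each remaining index belongs to $\Gamma$ independently, with constant probability. The matrix Chernoff bound [25] says that a sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $y$, with mean at least $y'I$, is at least $y'I/2$ except with probability $Ne^{-y'/(8y)}$. Hence $\|h_\Gamma\|_2\ge c_0\|h\|_2$ on $\mathbb T_1$ with high probability.

Write $h\in\mathbb T$ as $h'+h''$, with $h'\in\mathbb T_1$ and $h''\perp\mathbb T_1$. Then $\|h''\|_2\le L_1\log N\,\|h_{\Gamma_1}\|_2$ and $c_0\|h'\|_2\le\|h_\Gamma\|_2+\|h''\|_2$. Therefore

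$$\|h\|_2\le(\log N)^C\|h_\Gamma\|_2\qquad(h\in\mathbb T). \tag{A.13}$$

*Invertibility of $I-MA$.* Let $(I-MA)v=r$. Since $I-MA=b-GA$, we have
$$bv-r\in\mathbb K,\qquad(R-\beta b)v-ur\in\mathbb T.$$
Stability gives $R-\beta b\ge1/4$. Orthogonality of these two vectors gives $\|v_\Gamma\|_2^2\le C(\|r\|_2\|v\|_2+\|r\|_2^2)$. Applying (A.13) to the second gives $\|v\|_2\le(\log N)^C(\|v_\Gamma\|_2+\|r\|_2)$. Hence

$$\|(I-MA)^{-1}\|\le(\log N)^C \tag{A.14}$$

on an event of high probability that depends only on $g'$.

*The certificate.* Let $T=\lceil C_1\log\log N\rceil$, and put
$$v=(I-MA)^{-1}r^T,\qquad W=c(x^T)+bv.$$
Since $bv-r^T\in\mathbb K$, (A.8) gives $W\in\mathbb K$. We claim that $\|v\|_\infty\to0$ in probability. With $K_1=\lceil C_2\log\log N\rceil$, write

$$v=\sum_{k<K_1}(MA)^kr^T+(MA)^{K_1}(I-MA)^{-1}r^T. \tag{A.15}$$

For fixed $g'$, every term is odd in $(g^0,g)$. By (A.9), it suffices to bound the rows of its Jacobian in these variables.

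Put $A_t=\partial_xf(x^t)$. The Jacobian of $r^T$ in $g^0$ is the difference of two chains of lengths $T$ and $T+1$ built from these stable letters. For the Jacobian in $g$, the letter $B=\partial_gf=R\varphi'(g)\chi(g')$ does not depend on $t$. With $J^t=\partial x^t/\partial g$, we get
$$J^{T+1}-J^T=MA_T\cdots MA_1MB+\sum_{t=2}^TMA_T\cdots MA_{t+1}M(A_t-A_{t-1})J^{t-1}.$$
By (A.12), $\mathbb E_p(A_t-A_{t-1})^2\le C\theta^{2t}$. So the Jacobian of $(MA)^kr^T$ is a sum of $O(T^2)$ chains $X$, each with $\langle X,X\rangle\le C\theta^{2(T+k)}$. By Lemma A.3(b) and (A.9), the sum in (A.15) has maximum entry $o(1)$ in probability when $C_1$ is large.

On an event of high probability depending only on $g'$, each coordinate of the last term in (A.15) has Lipschitz constant at most $\theta^{K_1}(\log N)^CC^T$. Taking $C_2$ large proves the claim.

Where $\zeta=0$, we have $W_j=\bar s_j\in F(s_j)$. Where $\zeta>0$, we have $s_j=0$ and $|W_j|\le1-\nu+o(1)$. Finally, given $g'$ satisfying (A.14), $W$ is an odd $(\log N)^C$-Lipschitz function of $(g^0,g)$. Gaussian concentration and a union bound give the assertion about $\mathcal A$. ∎

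### A.4. Proof of Proposition A.1(ii)

Fix $t$ and put $\hat h=h(x^t)+ur^t\in\mathbb T$. By Lemma A.3(a), the coordinate averages of $\Psi(h(x^t))$, $h(x^t)^2$, and $(r^t)^2$ have means within $o(1)$ of their ideal values. By the Gaussian Poincaré inequality, their variances are $O(1/N)$. Pointwise,
$$sh+1_{s=0}|h|\le\Psi(h)+\log2+\big(|s-\bar s|+|1_{s=0}-\zeta|\big)|h|.$$
Lemma A.2, (A.12), and Cauchy–Schwarz therefore give, with high probability,
$$\Omega(\hat h)/N\le-4+\log2+o_\nu(1)+C\theta^t+o(1).$$
Choose $\nu$ small and then $t$ large, so that the right side is at most $-1$. The variable $\langle a,\hat h\rangle$ is odd and $O(1)$-Lipschitz, so it is bounded in probability. ∎

### A.5. Completion of the proof

Apply Proposition A.1 to $w^{-1}\mathbb K$, whose orthogonal complement is $w\mathbb T$. Its leverage at $u$ is $\ell(u/w^2)$. It is therefore delocalized, with unweighted threshold $\rho_\star(w)$.

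*Part* (i). Multiplying the certificate by $w$ gives $\mathcal W\in\mathbb K$. For every tensor $\Delta$, we obtain

$$\|\mathcal E_0-\Delta\|_{1,w}-\|\mathcal E_0\|_{1,w}\ge-\langle\mathcal W,\Delta\rangle+c_0\|\Delta_\Gamma\|_1, \tag{A.16}$$

$$\|\Delta\|_F\le\Lambda\big(\|\Delta_\Gamma\|_F+\|\mathsf P\Delta\|_F\big). \tag{A.17}$$

Put $\mathcal D=\widetilde{\mathcal X}-\mathcal X_0$, and let $\widetilde{\mathsf P}$ be the analogue of $\mathsf P$ for $\widetilde{\mathcal X}$. Since $\mathcal X_0=\mathcal X_0*\mathcal X_0^\dagger*\mathcal X_0$, we have $\widetilde{\mathsf P}\mathcal X_0=\widetilde{\mathsf P}(\mathcal D*\mathcal X_0^\dagger*\mathcal D)$. Since the multiranks agree, the two column projectors differ by at most $\|\mathcal D\|/\sigma_0$, and so do the two row projectors. Hence

$$\|\mathsf P-\widetilde{\mathsf P}\|\le\frac{2\|\mathcal D\|}{\sigma_0},\qquad\|\widetilde{\mathsf P}\mathcal X_0\|_F\le y:=\frac{\|\mathcal D\|\|\mathcal D\|_F}{\sigma_0},\qquad\|\widetilde{\mathsf P}\mathcal X_0\|_*\le\frac{\|\mathcal D\|_F^2}{\sigma_0}. \tag{A.18}$$

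On $\ker\widetilde{\mathsf P}$, define the norm
$$\|\mathcal H\|_{\widetilde{\mathcal X}}=\min\{\|\mathcal Z\|_*+\|\mathcal L\|_*:\mathcal H=\widetilde{\mathcal X}*\mathcal Z+\mathcal L*\widetilde{\mathcal X}\}.$$
As $\|\widetilde{\mathcal X}^\dagger\|\le2/\sigma_0$, it is at most $4\sqrt N\|\mathcal H\|_F/\sigma_0$.

For a minimizer of (1.1), put $\Delta=\mathcal E_0-\mathcal E$ and $\mathcal H=\Delta+\widetilde{\mathsf P}\mathcal X_0\in\ker\widetilde{\mathsf P}$. Compare with the feasible error $\mathcal E_0+\widetilde{\mathsf P}\mathcal X_0$ and use (A.16):
$$c_0\|\Delta_\Gamma\|_1\le\bar w\sqrt N\,(y+\|\mathsf P\Delta\|_F)+\frac{4\sqrt N}{\lambda\sigma_0}\|\mathcal H\|_F.$$
By (A.18), $\|\mathsf P\Delta\|_F\le y+2\|\mathcal D\|\|\mathcal H\|_F/\sigma_0$. Thus (A.17) gives
$$\|\mathcal H\|_F\le C\Lambda\bar w\sqrt N\,\big(y+\|\mathcal H\|_F/\kappa\big).$$
Since $C\Lambda\bar w\sqrt N\le\kappa/4$ for large $N$, (3.1) follows.

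*Part* (ii). If some $\ell_p$ vanishes, the conclusion of Proposition A.1(ii) holds directly with $h=-\Pi_ps$. So it is available in all cases.

Let $a_0\in w\mathbb T$ represent the linear functional $h\mapsto d\mathcal G(\mathcal X_0)[w^{-1}h]$. Local optimality implies $\langle a_0,h\rangle\le\lambda\Omega(h)$ for all $h\in w\mathbb T$, and hence $\|a_0\|_2\le\lambda\sqrt N$. Apply Proposition A.1(ii) with the direction of $a_0$, which is deterministic and does not depend on $\lambda$. This gives $-\lambda N^{3/4}\le-c_0\lambda N$, a contradiction.

The same argument applies to (1.1) once we show that $\|\cdot\|_{\mathcal X_0}$ is differentiable on $\mathbb T$ at $\mathcal X_0$. Its dual ball consists of the $\mathcal V\in\mathbb T$ with $\|\mathcal X_0^\top*\mathcal V\|\le1$ and $\|\mathcal V*\mathcal X_0^\top\|\le1$. On this ball, $\langle\mathcal V,\mathcal X_0\rangle$ is at most the average slice rank, with equality at $(\mathcal X_0^\dagger)^\top$.

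A contraction with range in a given $r$-dimensional space and real trace $r$ is the orthogonal projector on that space. So equality determines both $\mathcal X_0^\top*\mathcal V$ and $\mathcal X_0*\mathcal V^\top$, and therefore determines $\mathcal V\in\mathbb T$. The subgradient is unique, which proves differentiability. ∎

## Appendix B. Proof of Theorem 3.2

If $\delta=0$, some $\ell_p$ vanishes and both sides are zero. Assume $\delta>0$. For $y>0$ and $t\in[0,\infty)^P$, put
$$\Xi_y(t)=N^{-1}\log\det(Q^\top e^tQ)-y\sum_p\pi_pt_p.$$
Then $\partial\Xi_y/\partial t_p=\pi_p(\ell_p(e^t)-y)$.

*Upper bound.* Let $\delta<y<\psi(\rho)$, and minimize $\Xi_y$ on $[0,T]^P$. At a minimizer, $t_p>0$ implies $\ell_p\le y$, and $t_p<T$ implies $\ell_p\ge y$. Since $\sum_{p\in A}N_p\ell_p\le\dim\Pi_A\mathbb K$, some $t_p$ equals $T$.

Evaluate (2.5) at $u=e^t$. By (2.4), the terms with $t_p>0$ are at most $-\pi_pw_p^2e^{t_p}\rho(\psi(\rho)-y)$. The other terms are at most $\pi_pw_p^2/\psi(\rho)$. So, for each $w$, (2.5) fails when $T$ is large.

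*Lower bound.* Let $y=\psi(\rho)<\delta$. Choose a basis among the rows of $Q$ greedily, in order of decreasing $t_{p(j)}$. It contains at least $\delta N_A$ rows from each upper level set $A$ of $t$. The Cauchy–Binet formula gives
$$\Xi_y(t)\ge(\delta-y)\sum_p\pi_pt_p-C(Q).$$
So $\Xi_y$ has a minimizer $t$, and $u^\circ=e^t$ satisfies $\ell_p^\circ:=\ell_p(u^\circ)\ge y$ for all $p$.

By Cauchy–Schwarz, $R_q(u)$ is the minimum of $\operatorname{tr}(B^\top uB)/N_q$ over matrices $B$ with range in $\mathbb K$ and $\operatorname{tr}(\Pi_qB)=N_q$. It is therefore concave and homogeneous, so $R_q(u)\le\nabla R_q(u^\circ)\cdot u$.

Take $w_q^2=u_q^\circ/R_q(u^\circ)^2$. By (A.1) and $Gu^\circ G=G$,
$$\sum_q\pi_qw_q^2R_q(u)\le\sum_p\frac{\pi_pu_p}{R_p(u^\circ)}=\sum_p\frac{\pi_pw_p^2u_p}{\ell_p^\circ}\le\frac1y\sum_p\pi_pw_p^2u_p .$$
By (2.4), the left side of (2.5) is at least $a_\rho\sum_p\pi_pw_p^2(u_p-yR_p(u))\ge0$.

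Finally, the same computation with $u^\circ=w=\mathbf 1$ gives
$$\sum_q\pi_qR_q(u)\le\frac{\max_p\ell_p(\mathbf 1)}{\min_p\ell_p(\mathbf 1)^2}\sum_p\pi_pu_p,$$
which proves (3.2). ∎

## Appendix C. Proof of Theorem 3.3

*Part* (i). By Rado's theorem [23], in each Fourier slice the samples from a set $B$ of clusters almost surely have rank
$$r(B)=\min_{B'\subset B}\{d(B')+m(B\setminus B')\}.$$
Let $r$ be the total rank. The projection of the kernel of a slice on the columns in $A$ has dimension $m(A)-r+r(A^c)$. Hence
$$\frac{\dim\Pi_A\mathbb K}{N_A}=\Big(1-\frac r{n_1}\Big)\Big(1-\frac{r-r(A^c)}{m(A)}\Big).$$

Put $y=\max_Ai(A)/m(A)$. If $y>1$, then $r=d(A^c)+m(A)$ for some nonempty $A$. For this set $r-r(A^c)\ge m(A)$, so $\delta=0$.

If $y\le1$, then $r=d$ and
$$i(A)\le r-r(A^c)=\max_{A'\supset A}\{i(A')-m(A'\setminus A)\}\le y\,m(A).$$
This proves (3.3).

*Part* (ii). Each Fourier block of $H(u)$ is a Kronecker product of two projectors. One projects on the complement of the column space. The other, $B(u)$, projects on the rescaled kernel. The real and imaginary parts of the entries are ratios of polynomials of degree $O(N)$ in $\sqrt{u_1},\dots,\sqrt{u_P}$.

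By Warren's bound [26], $k$ polynomials of degree at most $D$ in $P$ variables have at most $(CkD)^P$ sign patterns. So rounding all entries to multiples of $N^{-3}$ gives only $N^{O(1)}$ outcomes as $u$ varies.

In case (a), rotate the columns of each cluster by an independent Haar element of $SO(m_p)$. This preserves the law of the data and its column space. Condition on the unrotated data. The mean of the rotated $B(u)$ is diagonal and constant on clusters. Each entry is a $2$-Lipschitz function of the rotations, so it deviates by $y$ with probability at most $2\exp(-c_0y^2\min_pm_p)$ [19]. A union bound over entries and rounded outcomes, together with the hypothesis on the column space, proves delocalization.

In case (b), the blocks at frequencies $0<k<n_3/2$ are i.i.d. Their law is invariant under signed permutations of the rows, and of the columns within each cluster. Their mean is therefore diagonal and constant on clusters. Up to $O(1/n_3)$ from the real slices, the same holds for $\mathbb EH(u)$, and each entry of $H(u)$ is an average of independent bounded terms. Symmetrization, Hoeffding's inequality, and the count of rounded outcomes give
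$$\mathbb E\sup_u\max_{i,j}|H(u)_{ij}-\mathbb EH(u)_{ij}|\le C\sqrt{\log N/n_3}.$$
Markov's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 4.1

By a $1/4$-net argument, the tensor spectral norm is at most twice the maximum of $n_39^{4n}$ linear functionals, each of norm at most $\sqrt{n_3}$. So Proposition A.1(i) and Hoeffding's inequality give $\|\mathcal W\|\le\omega$ and $\|\mathcal E_0\|\le\mu\omega$ with high probability, after enlarging the exponent in $\Lambda$. In particular, $\mathcal E_0$ is feasible in (4.1).

Consider one iteration, and put $\Delta=\mathcal Y_{t+1}-\mathcal X_0$ and $\mathcal D=\widetilde{\mathcal X}-\mathcal X_0$. The constraints and the optimality of truncation give
$$\|\Delta\|_\infty\le2\mu,\qquad\|\Delta\|\le2\mu\omega,\qquad\|\mathcal D\|\le4\mu\omega,\qquad\|\mathcal D\|_F\le2\|\mathcal Y_t-\mathcal X_0\|_F.$$
For fixed $\mathcal E$, the smallest feasible value of $\|\mathcal N\|_*$ is $\|\widetilde{\mathsf P}(\mathcal X-\mathcal E)\|_*$.

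The column and row spaces of $\mathcal W$ are orthogonal to those of $\mathcal X_0$. Since $\widetilde{\mathcal X}$ has the same multirank, $\|\mathcal W-\widetilde{\mathsf P}\mathcal W\|_F\le2\omega\|\mathcal D\|_F/\sigma_0$. Thus
$$|\langle\mathcal W,\Delta\rangle|\le\omega\|\widetilde{\mathsf P}\Delta\|_*+2\omega\|\mathcal D\|_F\|\Delta\|_F/\sigma_0 .$$
Compare the minimizer with $\mathcal E_0$, using (A.16) and (A.18):
$$\frac12\|\widetilde{\mathsf P}\Delta\|_*+\frac{c_0}{2\omega}\|\Delta_\Gamma\|_1\le\frac{2\|\mathcal D\|_F^2+\|\mathcal D\|_F\|\Delta\|_F}{\sigma_0}.$$
By the bounds on $\|\Delta\|$ and $\|\Delta\|_\infty$, the left side is at least
$$\frac{c_0}{4\mu\omega}\big(\|\widetilde{\mathsf P}\Delta\|_F^2+\|\Delta_\Gamma\|_F^2\big).$$
Since $\mu\omega/\sigma_0\le\Lambda^{-3}$, (A.17) and (A.18) give $\|\Delta\|_F\le2\Lambda(\|\Delta_\Gamma\|_F+\|\widetilde{\mathsf P}\Delta\|_F)$. Combining these bounds yields
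$$\|\Delta\|_F^2\le\frac C\Lambda\big(\|\mathcal D\|_F^2+\|\mathcal D\|_F\|\Delta\|_F\big).$$
For large $N$, this implies $\|\Delta\|_F\le\frac14\|\mathcal D\|_F\le\frac12\|\mathcal Y_t-\mathcal X_0\|_F$. ∎
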